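# Intrinsic dimension sets the number of populations needed for continuous attractors in low-rank recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian-mixture low-rank recurrent networks have two structural parameters, the rank and the number of populations. It has remained unclear which dynamics require many populations however large the rank is made. Here we settle this question for the main families of continuous attractors. We show that every closed manifold of dimension $d$ is an exact, attracting manifold of fixed points of a mean-field network with $2d+1$ populations, and that its shape can be prescribed to any precision by increasing only the rank. For rings, spheres, tori and orientable surfaces of generic shape, the minimal number of zero-mean populations is exactly $d+1$, with the rank unrestricted. Non-zero means save at most one population, and at least $d$ populations remain necessary if a slow drift is tolerated. Even when the shape is left free, some $d$-dimensional manifolds require more than $d/2$ populations at every rank.

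## 1 Introduction

Neural circuits are thought to store continuous variables on manifolds of stable states, such as a ring for head direction (Chaudhuri et al., 2019) or a torus for grid phase (Gardner et al., 2022). Such a manifold has an intrinsic dimension, which counts the stored variables, and an embedding dimension, which counts the linear modes that it occupies (Jazayeri and Ostojic, 2021). How each of these quantities constrains the underlying connectivity is a basic question for circuit models.

Gaussian-mixture low-rank networks (Beiran et al., 2021) make this question precise. Their connectivity has rank $R$, and their neurons belong to $P$ statistically defined populations. Beiran et al. showed that one autonomous zero-mean population has a very small repertoire, whereas sufficiently many populations approximate any $R$-dimensional flow. They left open how many populations a given target requires. Dubreuil et al. (2022) found that networks trained on flexible tasks rely on several populations. These results do not exclude that some fixed number of populations generates every attractor once the rank is large enough.

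Exact continuous attractors are known in this model class in special cases. Degenerate connectivity spectra produce rings and round spheres (Mastrogiuseppe and Ostojic, 2018; Beiran et al., 2021). Multiregion networks produce manifolds on which all gains are constant and the state satisfies quadratic constraints (Clark and Beiran, 2025). More general manifolds have been obtained by fitting individual weights (Pollock and Jazayeri, 2020; Darshan and Rivkind, 2022), by distance-dependent connectivity (Claudi et al., 2025), or by adding gates (Can and Krishnamurthy, 2021). These constructions do not determine a minimal number of populations.

In this work, we determine that number with the rank left free. We first construct exact attractors of arbitrary topology and shape, using a number of populations that is bounded in terms of the intrinsic dimension alone. We then prove a lower bound that matches the construction for generic rings, spheres, tori and orientable surfaces. Finally, we show that topology alone can force the number of populations to grow linearly with the dimension. Proofs are given in Appendices A–D.

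## 2 Model class: continuous attractors in Gaussian-mixture networks

We consider $N$ rate units with dynamics

$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\,\phi(x_j)+I_i,\qquad J_{ij}=\frac1N\, m_i\cdot n_j,$$

where $\phi=\tanh$, $m_i,n_i\in\mathbb R^R$, and the input $I_i$ is constant in time. The loadings $(m_i,n_i,I_i)$ are drawn independently from a mixture of $P$ Gaussians with weights $\alpha_p$. Activity relaxes to states $x_i=m_i\cdot\kappa+I_i$. As $N\to\infty$, the collective variables $\kappa\in\mathbb R^R$ obey $\dot\kappa=-\kappa+\mathbb E[n\,\phi(m\cdot\kappa+I)]$. By Stein's lemma, this is the mean-field equation of Beiran et al. (2021),

$$\dot\kappa=F(\kappa)=-\kappa+\sum_p\Big[f_p(\kappa)\,a_p+g_p(\kappa)\,(A_p\kappa+b_p)\Big].\tag{1}$$

Here $f_p=\mathbb E_p\,\phi(m\cdot\kappa+I)$ is the mean rate of population $p$, and $g_p=\mathbb E_p\,\phi'(m\cdot\kappa+I)>0$ is its mean gain. The coefficients are

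$$a_p=\alpha_p\mathbb E_p n,\qquad A_p=\alpha_p\mathrm{Cov}_p(n,m),\qquad b_p=\alpha_p\mathrm{Cov}_p(n,I).$$

Throughout, "network" refers to the system (1).

A network is *centered* if all loadings have zero mean in each population. In that case $a_p=0$ and $g_p=\gamma(\Delta_p)$, where $\Delta_p$ is the variance of $m\cdot\kappa+I$ in population $p$, and

$$\gamma(\Delta)=\int \frac{dz}{\sqrt{2\pi}}\,e^{-z^2/2}\,\phi'(\sqrt\Delta\,z).$$

Since $z\phi''(z)<0$ for $z\neq0$, we have $\gamma'<0$ on $(0,\infty)$. Moreover $\gamma(\Delta)\to0$ as $\Delta\to\infty$.

Writing $L(g)=-\mathrm{Id}+\sum_p g_pA_p$, the Jacobian of (1) is

$$S(\kappa)=L(g(\kappa))+\sum_p a_p\nabla f_p^{T}+\sum_p(A_p\kappa+b_p)\nabla g_p^{T}.\tag{2}$$

**Continuous attractors.** A *closed manifold* will be smooth, compact, connected, without boundary, and of dimension $d\ge1$. A *continuous attractor* is a closed submanifold $\mathcal A\subset\mathbb R^R$ of fixed points, at each of which $S$ has $R-d$ eigenvalues with negative real part. The kernel of $S$ is then the tangent space of $\mathcal A$, and nearby trajectories converge exponentially to points of $\mathcal A$.

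**Implementing a shape.** Let $M\subset\mathbb R^D$ be a closed manifold, for instance the set traced out by $D$ tuning curves. A network *implements $M$ with precision $\varepsilon$* if it has a continuous attractor $\mathcal A$, with a diffeomorphism $\theta:M\to\mathcal A$ and an affine readout $W:\mathbb R^R\to\mathbb R^D$ such that

$$|W(\theta(\xi))-\xi|\le\varepsilon\qquad\text{for all }\xi\in M.\tag{3}$$

Only the shape is approximate: the drift along $\mathcal A$ is exactly zero.

We denote by $P(M)$ the smallest number of populations with which $M$ can be implemented to every precision, the rank being unrestricted. We denote by $P_0(M)\ge P(M)$ the same number for centered networks. A priori, both could be infinite.

## 3 Attractors of arbitrary topology and shape

In this section, we show that a fixed number of populations is enough for every shape and precision.

We call $M$ a *double* if it is diffeomorphic to

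$$\{(x,u)\in\mathbb R^d\times\mathbb R:\ u^2=\psi(x)\},$$

where $\psi$ is smooth, $\Omega=\{\psi\ge0\}$ is compact, and $0$ is a regular value of $\psi$. Thus $M$ consists of two copies of $\Omega$ glued along their boundaries. The class includes:

- all spheres, with $\Omega$ a ball;
- all tori, with $\Omega\cong\mathbb T^{d-1}\times[0,1]$;
- all closed orientable surfaces, with $\Omega$ a disc with holes.

**Theorem 1.** *Let $M\subset\mathbb R^D$ be a closed manifold of dimension $d$.*

*(a) If $M$ can be embedded in $\mathbb R^k$, then $P_0(M)\le k+1$. In particular, $P_0(M)\le 2d+1$.*

*(b) If $M$ is a double, then $P_0(M)\le d+1$.*

*In both cases the approximation (3) can be achieved in the $C^1$ norm.*

The last assertion of (a) follows from the embedding theorem of Whitney (1944). The theorem requires no symmetry of $M$. For example, a surface of any genus is an exact attractor of a network with three populations.

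**Gains as coordinates.** The construction uses populations $0,1,\dots,k$, with $k=d$ in case (b). The gains $g_1,\dots,g_k$ serve as coordinates $x$ on the manifold. Population $0$ enforces one further constraint, $u^2+q(x)^2=1$, where $q$ is a polynomial.

Polynomials of the gains are computed by feedforward cascades of collective variables, as in the realization of state-affine systems (Sontag, 1979). These cascades increase the rank but need no additional population.

**The circuit.** There are slow variables $u,w_1,\dots,w_k$ and fast variables $v$, $e$ and $y^c_\nu$. The label $c\in\{1,u,e\}$ indicates the source of a cascade, and $\nu\in\mathbb N^k$ ranges over multi-indices with $1\le|\nu|\le K$. We set $y_0^c=c$.

For each $\nu$, choose an index $p(\nu)$ at which $\nu$ is positive, and let $\nu^-$ be obtained by lowering that entry by one. For a polynomial $Q=\sum_\nu Q_\nu x^\nu$ of degree at most $K$ with $Q(0)=0$, put

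$$[cQ]=\sum_\nu Q_\nu\, g_{p(\nu)}\,y^c_{\nu^-}.$$

The circuit is

$$\begin{aligned}
\dot y^c_\nu&=-y^c_\nu+g_{p(\nu)}\,y^c_{\nu^-},\\
\dot v&=-v+[q],\\
\dot e&=-e+(\gamma_*-g_0)/\zeta,\\
\dot u&=(g_0/\gamma_*-1)\,u,\\
\dot w_p&=(g_0/\gamma_*-1)\,w_p+\zeta\,[e\,h_p]+\zeta\,[\partial_pH],
\end{aligned}\tag{4}$$

where the source $1$ is omitted from the brackets. The gains are

$$g_0=\gamma\big(1+\zeta(u^2+v^2)+\eta|\kappa|^2\big),\qquad g_p=\gamma\big(1+w_p^2+\eta|\kappa|^2\big)\quad(1\le p\le k).\tag{5}$$

Here $\gamma_*=\gamma(1+\zeta)$, the parameters $\zeta,\eta>0$ are small, and the polynomials $q,h_p,H$ depend on $M$. The vector $\kappa$ lists all the variables, with $e$ replaced by its translate $e-\gamma_*/\zeta$.

Appendix A shows that (4)–(5) is a centered network with $k+1$ populations. Appendix B chooses the parameters and proves Theorem 1.

## 4 Attractors in networks with few populations

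We now show that the populations used above cannot be traded for rank. Some assumption on the shape is needed, because a single population generates a round sphere of any dimension.

**Curved manifolds.** We call $M\subset\mathbb R^D$ *curved* if no connected subset of $M$ with more than one point lies in an affine subspace of dimension at most $3d$. Examples are:

- the ring $(\cos\vartheta,\sin\vartheta,\cos2\vartheta,\sin2\vartheta)$;
- the torus $\mathbb T^d$ embedded by all Fourier modes of order at most $3d+1$ in each angle;
- a generic embedding of any closed manifold in $\mathbb R^D$, provided $D>4d$.

These claims are checked in Appendix C.

**Slow manifolds.** Biological circuits can only approximate a continuum of fixed points (Ságodi et al., 2024), so we state the lower bound with a tolerance. A closed $d$-dimensional submanifold of $\mathbb R^R$ is *$(\delta,\sigma)$-slow* if, at each of its points, $|F|\le\delta$ and $S$ has at most $d$ singular values below $\sigma$. Every continuous attractor is $(0,\sigma)$-slow for some $\sigma>0$.

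**Theorem 2.** *For every curved closed manifold $M$ of dimension $d$, there is $\varepsilon_0>0$, depending only on $M$, with the following property. Consider a network of any rank. Suppose that an embedding $\theta:M\to\mathbb R^R$ has a $(\delta,\sigma)$-slow image, that an affine readout $W$ satisfies (3), and that*

$$\varepsilon+2\|W\|\,\delta/\sigma<\varepsilon_0,$$

*where $\|W\|$ is the operator norm of the linear part of $W$. Then $P\ge d$. If the network is centered and $\delta=0$, then $P\ge d+1$.*

The mechanism is that states with equal gains solve the same linear equation, up to $P$ rate terms. Attraction towards the manifold then confines these states to an affine subspace of dimension at most $d+2P$, whatever the rank. A curved manifold has no extended piece in such a subspace, so the gains must vary along all $d$ of its directions. In the centered case, a parity argument forces one more population.

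**Summary.** Theorems 1 and 2 combine into our main result.

**Corollary.** *Let $M$ be a curved closed manifold of dimension $d$. Then*

$$d+1\le P_0(M)\le2d+1.$$

*If $M$ is a ring, a sphere, a torus, an orientable surface or any other double, then*

$$P_0(M)=d+1\qquad\text{and}\qquad d\le P(M)\le d+1.$$

A generic ring therefore requires exactly two centered populations, and a generic two-dimensional torus exactly three. For every $P\ge1$, a curved torus $\mathbb T^P$ can be implemented to any precision with $P+1$ centered populations, but not with $P$ at any rank. The hierarchy of centered networks is thus strict at every level.

## 5 Constraints set by topology alone

One could try to escape Theorem 2 by choosing a special shape, as with the round sphere. For some manifolds, no shape avoids a linear growth of the number of populations.

A closed submanifold $\mathcal S\subset\mathbb R^R$ of dimension $d$ has a *spectral gap* if two conditions hold at each of its points:

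1. The Jacobian has $d$ eigenvalues inside a fixed circle centered at the origin, and $R-d$ eigenvalues outside it.
2. The tangent space is transverse to the sum of the generalized eigenspaces of the outer eigenvalues.

Continuous attractors have a spectral gap, and the property survives $C^1$-small perturbations of the manifold and of the dynamics.

For a real vector bundle $\mathcal E$, let $s_j(\mathcal E)$ be the $j$-th power sum of its Stiefel–Whitney roots, a cohomology class of degree $j$ with coefficients mod $2$ (Milnor and Stasheff, 1974).

**Theorem 3.** *In a network with $P$ populations, of any rank and with any means, every closed submanifold $\mathcal S$ with a spectral gap satisfies*

$$s_j(T\mathcal S)=0\qquad\text{for all }j\ge2P.$$

For the projective space $\mathbb{RP}^d$, one has $s_j=(d+1)a^j$, where $a$ generates the first cohomology group. When $d$ is even, $s_d\neq0$, so an attractor diffeomorphic to $\mathbb{RP}^d$ requires at least $d/2+1$ populations. For odd $d\ge3$, the same argument applies to $\mathbb{RP}^{d-1}\times\mathbb T^1$ with $j=d-1$.

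Let $P^*(d)$ be the smallest number of populations with which every closed $d$-manifold occurs, up to diffeomorphism, as a continuous attractor. Theorems 1 and 3 give

$$\lfloor d/2\rfloor+1\le P^*(d)\le2d+1.$$

## 6 Discussion

We have shown that, for generic continuous attractors, the required number of populations is governed by the intrinsic dimension. The rank accounts for the embedding dimension, the precision of the shape and the remaining topological complexity, such as the genus of a surface. This makes quantitative the complementarity between rank and population structure proposed by Beiran et al. (2021) and Dubreuil et al. (2022).

The universal approximation theorem of Beiran et al. gives approximate flows, with no bound on the number of populations. The attractors constructed here are exact, and the number of populations does not grow with the precision.

The results concern the limit $N\to\infty$. For fixed population statistics, the finite-size vector field converges almost surely to (1), in $C^1$ on compact sets. A sufficiently large network therefore retains a nearby attracting invariant manifold with a small drift (Fenichel, 1971). Our construction uses tuned and possibly large couplings, so the required $N$ may be large. The attraction that we prove is local.

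Three gaps remain. With non-zero means, we do not decide between $d$ and $d+1$ populations for curved doubles. For curved manifolds that are not doubles, the bounds differ by a factor of about two. When the shape is free, they differ by a factor of about four.

## Appendix A: Connectivity statistics of the circuit

Put $z=e-\gamma_*/\zeta$, so that $\dot z=-z-g_0/\zeta$. Apart from the leak, every term of (4) is then a single gain multiplied by an affine function of $\kappa$. The circuit therefore has the form

$$\dot\kappa=-\kappa+\sum_{p=0}^k\gamma(1+\kappa^TC_p\kappa)\,(A_p\kappa+b_p).\tag{6}$$

The matrices $C_p$ are diagonal, and positive definite because $\eta>0$.

Any such system is a centered network. Give the $P=k+1$ populations equal weights. In population $p$, draw $m\sim\mathcal N(0,C_p)$ and $I\sim\mathcal N(0,1)$ independently, and set

$$n=P\,(A_pC_p^{-1}m+b_pI)+\chi,$$

where $\chi$ is an independent centered Gaussian vector. Then

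$$\alpha_p\mathrm{Cov}_p(n,m)=A_p,\qquad \alpha_p\mathrm{Cov}_p(n,I)=b_p,\qquad \Delta_p=1+\kappa^TC_p\kappa,$$

which gives (6).

The normalizations of Beiran et al. (2021) can also be met. A diagonal rescaling of $\kappa$ gives $\mathbb E[mm^T]=\mathrm{Id}$. The covariance of $\chi$, which does not affect (6), can then be chosen to make $\mathbb E[nn^T]$ a positive multiple of the identity.

## Appendix B: Construction of the attractor

We prove Theorem 1. The polynomials are chosen first, then $K$, then $\zeta$, and finally $\eta$.

Write $\gamma_1=\gamma(1)$ and $\beta=-\gamma'(1)>0$. The map $w\mapsto\gamma(1+w^2)$ is a diffeomorphism from $(0,\infty)$ onto $(0,\gamma_1)$ with negative derivative. Let $\omega$ be its inverse, and fix a closed box $B\subset(0,\gamma_1)^k$ with non-empty interior. Since $x_1>0$ on $B$, polynomials divisible by $x_1$ are dense in $C^1(B)$. Set

$$r(x,u)=u^2+q(x)^2-1.$$

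### B.1 An algebraic model of the manifold

*Case (a).* We use the theorem of Akbulut and King (1992), which completes Nash (1952): every closed submanifold of $\mathbb R^k$ is isotopic to a union of components of a real algebraic subset of $\mathbb R^k$, consisting of nonsingular points.

After a translation and rescaling, we obtain a manifold $Z\cong M$ in the interior of $B$. We also obtain polynomials $H_1,\dots,H_l$ that vanish on $Z$ and whose gradients span the normal space at every point of $Z$. Take

$$H=x_1^2\sum_iH_i^2,\qquad q=0,\qquad h_p=0,\qquad M_0=Z\times\{1\}.$$

The gradient of $H$ vanishes at the origin and on $Z$. On $Z$, the Hessian of $H$ is positive semidefinite of rank $k-d$.

*Case (b).* Here $k=d$. By a translation and rescalings, assume that $\Omega$ lies in the interior of $B$ and that $\psi<1$ on $B$. Choose a polynomial $q$ with $q(0)=0$ that is $C^1$-close to $\sqrt{1-\psi}$ on $B$. Compact regular level sets are stable under $C^1$-small perturbations, so

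$$M_0=\{(x,u)\in B\times\mathbb R:\ r(x,u)=0\}$$

is diffeomorphic to $M$, lies over the interior of $B$, and satisfies $dr\ne0$. Let $Z$ be the interior of $B$ and let $H=0$. Choose polynomials $h_p$ with $h_p(0)=0$ such that

$$h_p(x)\approx\omega(x_p)/\gamma_1+q(x)\,\partial_pq(x)\tag{7}$$

uniformly on $B$. The required accuracy is specified in B.3.

*The readout.* In both cases, fix a diffeomorphism $\iota:M_0\to M\subset\mathbb R^D$. Extend it smoothly, and approximate it on $M_0$ in the $C^1$ norm, within $\varepsilon/2$, by a polynomial in $(x,u)$. Using $u^2=1-q^2$ on $M_0$, this polynomial reduces to $Q_0(x)+uQ_1(x)$.

Let $K\ge1$ bound the degrees of all the polynomials introduced so far. Define $W$ by replacing $x^\nu$ with $y^1_\nu$, and $ux^\nu$ with $y^u_\nu$, in $Q_0+uQ_1$. This is an affine function of $\kappa$.

### B.2 Exact fixed points

For $(x,u,w)\in Z\times\mathbb R\times(0,\infty)^k$, let $\kappa(x,u,w)$ be the state with the given $u,w$ and

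$$y^1_\nu=x^\nu,\qquad y^u_\nu=ux^\nu,\qquad v=q(x),\qquad e=0,\qquad y^e_\nu=0.$$

Suppose that the gains in this state are $g_p=x_p$ for $p\ge1$, and $g_0=\gamma_*$. Then every right-hand side of (4) vanishes, because $[q]=q(x)$, $[e\,h_p]=0$ and $[\partial_pH]=\partial_pH(x)=0$. By (5), the conditions on the gains are equivalent to

$$w_p^2-\omega(x_p)^2+\eta|\kappa|^2=0\quad(1\le p\le k),\qquad r(x,u)+\frac\eta\zeta|\kappa|^2=0.\tag{8}$$

These are $k+1$ equations on a manifold of dimension $d+k+1$. At $\eta=0$, they hold on the copy of $M_0$ given by $w_p=\omega(x_p)$. Their differentials are independent there: $w_p>0$, the function $r$ does not depend on $w$, and $dr\ne0$ on $Z\times\mathbb R$ along $M_0$.

The image $\mathcal A_0$ of this copy is an embedded manifold of fixed points, since the state determines $u$ and $w$. Fix $\zeta$. By the implicit function theorem and compactness, for small $\eta$ there is a manifold of fixed points $\mathcal A_\eta$, whose parametrization by $M_0$ converges in $C^1$ to that of $\mathcal A_0$.

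On $\mathcal A_0$, the readout equals $Q_0+uQ_1$. Composing the parametrization of $\mathcal A_\eta$ with $\iota^{-1}$ therefore gives a map $\theta$ that satisfies (3), in the $C^1$ norm, for small $\eta$.

### B.3 Stability

First set $\eta=0$. The function

$$E(\zeta,u,v)=\frac{\gamma(1+\zeta)-\gamma(1+\zeta(u^2+v^2))}{\zeta}$$

extends smoothly to $\zeta=0$, where it equals $\beta(u^2+v^2-1)$. The last three lines of (4) become

$$\dot e=-e+E,\qquad \dot u=-\zeta\,\frac{Eu}{\gamma_*},\qquad \dot w_p=\zeta\Big(-\frac{Ew_p}{\gamma_*}+[e\,h_p]+[\partial_pH]\Big).$$

In the coordinates $(y,v,e;\,u,w)$, the manifold $\mathcal A_0$ does not depend on $\zeta$. Along it, the Jacobian has the block form

$$S=\begin{pmatrix}S_{11}&S_{12}\\ \zeta S_{21}&\zeta S_{22}\end{pmatrix},$$

where the four matrices $S_{ij}$ are smooth up to $\zeta=0$.

*Fast variables.* Order the fast variables as $y^1,y^u,v,e,y^e$, each cascade by increasing degree. The gains $g_1,\dots,g_k$ depend only on $w$, and $E$ depends only on $u$ and $v$. Hence $S_{11}$ is triangular with diagonal entries $-1$. For small $\zeta$, the matrix $S$ therefore has $R-k-1$ eigenvalues near $-1$.

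*Slow variables.* For bounded $\lambda$ and small $\zeta$,

$$\det(S-\zeta\lambda)=\zeta^{k+1}\det(S_{11}-\zeta\lambda)\,\det\!\big(S_{22}-\lambda-S_{21}(S_{11}-\zeta\lambda)^{-1}S_{12}\big).$$

By Hurwitz's theorem, the remaining $k+1$ eigenvalues, divided by $\zeta$, converge to those of $S_{22}-S_{21}S_{11}^{-1}S_{12}$ at $\zeta=0$. The convergence is uniform on $\mathcal A_0$ by compactness.

This limiting matrix is the Jacobian of the reduced vector field, obtained by putting the fast variables at their equilibrium. With $x_p=\gamma(1+w_p^2)$, that equilibrium is $y^c_\nu=cx^\nu$, $v=q(x)$ and $e=\beta r$. The reduced field is therefore

$$u'=-\beta r\,u/\gamma_1,\qquad w_p'=\beta r\,\big(h_p(x)-w_p/\gamma_1\big)+\partial_pH(x).\tag{9}$$

Put $\ell_p=-dx_p/dw_p>0$ and $\Lambda=\mathrm{diag}(\ell_p)$. We claim that the Jacobian of (9) has $k+1-d$ negative eigenvalues along $M_0$.

In case (a), $u'$ depends only on $u$, and contributes the eigenvalue $-2\beta/\gamma_1$ at $u=1$. The $w$-block is $-(\mathrm{Hess}\,H)\Lambda$. It is similar to $-\Lambda^{1/2}(\mathrm{Hess}\,H)\Lambda^{1/2}$, and so has $k-d$ negative eigenvalues.

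In case (b), the field (9) equals $\beta rX$, where

$$X=-\frac u{\gamma_1}\,\partial_u+\sum_p\Big(h_p-\frac{w_p}{\gamma_1}\Big)\partial_{w_p}.$$

On $\{r=0\}$, its Jacobian is $\beta X\otimes dr$, whose only possibly non-zero eigenvalue is $\beta\,dr(X)$. If (7) were an equality, we would have

$$dr(X)=-\frac{2u^2}{\gamma_1}-2\sum_p\ell_p\,(q\,\partial_pq)^2.$$

This is strictly negative on the compact set $M_0$, because $dr\neq0$. We take the approximation (7) accurate enough to preserve the sign. The claim follows, since $k+1-d=1$.

*Conclusion.* For small $\zeta>0$, the matrix $S$ has $(R-k-1)+(k+1-d)=R-d$ eigenvalues with negative real part at every point of $\mathcal A_0$. Fix such a $\zeta$. By continuity and compactness, these eigenvalues keep negative real parts along $\mathcal A_\eta$ for small $\eta>0$. The remaining $d$ eigenvalues are zero, because $\mathcal A_\eta$ consists of fixed points.

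Thus $\mathcal A_\eta$ is a continuous attractor of a centered network with $k+1$ populations. This proves Theorem 1. ∎

## Appendix C: Lower bound for curved manifolds

We prove Theorem 2, and then check the examples of Section 4.

### C.1 States with equal gains

**Lemma 1.** *On a $(\delta,\sigma)$-slow manifold of dimension $d$, any set of states with the same gain vector lies within distance $2\delta/\sigma$ of an affine subspace of dimension at most $d+2P$.*

*Proof.* Fix a state $\kappa$ in the set, and let $\kappa'$ be any other. Since the gains agree, (1) gives

$$F(\kappa')-F(\kappa)=L(g)(\kappa'-\kappa)+\sum_p\big(f_p(\kappa')-f_p(\kappa)\big)a_p.$$

Let $U$ be the span of the $2P$ vectors $a_p$ and $A_p\kappa+b_p$. By (2),

$$S(\kappa)(\kappa'-\kappa)\in U+F(\kappa')-F(\kappa).\tag{10}$$

Let $V$ be the span of the right singular vectors of $S(\kappa)$ with singular values below $\sigma$, so that $\dim V\le d$. Let $S^+$ be the pseudo-inverse of $S(\kappa)$ truncated to the other singular values. Then $\|S^+\|\le1/\sigma$, and $S^+S(\kappa)$ is the orthogonal projection onto $V^\perp$.

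Applying $S^+$ to (10) shows that $\kappa'$ lies within $2\delta/\sigma$ of $\kappa+V+S^+U$. ∎

### C.2 Maps that lower the dimension

We use two classical facts about covering dimension (Hurewicz and Wallman, 1941). A closed $d$-manifold has dimension $d$, and a subset of $\mathbb R^d$ with empty interior has dimension at most $d-1$. The following consequence is standard in the theory of Urysohn width.

**Lemma 2.** *There is $\rho>0$, depending only on $M$, such that every continuous map from $M$ onto a compact metric space $Y$ of dimension less than $d$ has a fiber containing a connected set of diameter at least $\rho$.*

*Proof.* Since $\dim M=d$, there is $\rho>0$ such that every finite open cover of $M$ by sets of diameter less than $\rho$ has a point lying in at least $d+1$ of the sets.

Suppose that all components of all fibers have diameter less than $\rho$. In a compact metric space, each component is the intersection of its open and closed neighborhoods. Each fiber therefore splits into finitely many disjoint compact pieces of diameter less than $\rho$. By compactness, each point of $Y$ has a neighborhood whose preimage is a finite disjoint union of open sets of diameter less than $\rho$.

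Refine these neighborhoods to a finite open cover of $Y$ of multiplicity at most $d$. Pulling this cover back and splitting the preimages gives a cover of $M$ that contradicts the choice of $\rho$. ∎

### C.3 Proof of Theorem 2

There is $\varepsilon_0>0$ such that no connected subset of $M$ of diameter at least $\rho$ lies within $\varepsilon_0$ of an affine subspace of dimension at most $3d$. Indeed, suppose otherwise. A subsequence of the closures of such sets, with distances tending to zero, converges in the Hausdorff metric, and the subspaces converge along a further subsequence. The limit is a connected subset of $M$ of diameter at least $\rho$ inside such a subspace, which is impossible because $M$ is curved.

Consider a network as in the theorem, and let $G=g\circ\theta:M\to\mathbb R^P$. We claim that

$$P\le d\quad\Longrightarrow\quad\dim G(M)\ge d.\tag{11}$$

Otherwise, Lemma 2 gives a connected set $\Gamma\subset M$ of diameter at least $\rho$ on which $G$ is constant. By Lemma 1, $\theta(\Gamma)$ lies within $2\delta/\sigma$ of an affine subspace of dimension at most $3d$. By (3), $\Gamma$ then lies within $\varepsilon+2\|W\|\delta/\sigma<\varepsilon_0$ of the image of that subspace under $W$. This contradicts the choice of $\varepsilon_0$ and proves (11).

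Since $\dim G(M)\le P$, we conclude that $P\ge d$.

Now suppose that the network is centered, that $\delta=0$, and that $P=d$. A fixed point with gain vector $g$ solves

$$L(g)\kappa=-\sum_pg_pb_p.$$

The fiber $G^{-1}(g)$ therefore has at most one point whenever $\det L(g)\neq0$.

On the other hand, $G$ is a non-surjective smooth map from a closed $d$-manifold to $\mathbb R^d$. Its degree mod $2$ is zero, so every regular value has an even number of preimages. Consequently, a regular value with $\det L(g)\neq0$ has no preimage.

Such values are dense in $\mathbb R^d$, by Sard's theorem and because $\det L$ is a polynomial with $\det L(0)\neq0$. Hence $G(M)$ has empty interior, so $\dim G(M)\le d-1$. This contradicts (11), and therefore $P\ge d+1$. ∎

### C.4 Examples of curved manifolds

It suffices to show that every affine subspace of dimension at most $3d$ meets $M$ in a finite set.

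For the ring with two harmonics, a hyperplane section is the zero set of a non-zero trigonometric polynomial of degree at most two. It has at most four points.

For the torus, trigonometric polynomials of order $3d+1$ interpolate arbitrary values at $3d+2$ distinct points. Any $3d+2$ points of the embedded torus are therefore affinely independent.

For a generic embedding, the $j$-tuples in $\mathbb R^D$ whose affine span has dimension at most $3d$ form a finite union of submanifolds of codimension at least $(j-3d-1)(D-3d)$. If $D>4d$, this exceeds $jd$ for large $j$. By multijet transversality, a residual set of embeddings sends no $j$ distinct points of $M$ to such a tuple.

## Appendix D: Characteristic classes of the slow modes

We prove Theorem 3. The idea is to view the slow modes as a family of linear systems with $2P$ inputs that passes the eigenvector test of Hautus (1969) at real eigenvalues. Cohomological restrictions on controllable families go back to work on their moduli spaces (Helmke and Byrnes, 1992). We derive the restriction that we need directly.

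### D.1 A generic perturbation

We first show that almost every tuple $(\tilde A_p,\tilde a_p)_{p=1}^P$ has the following property.

> $(\ast)$ For every non-zero $y\in\mathbb R^P$, no real left eigenvector of $\sum_py_p\tilde A_p$ is orthogonal to all the vectors $\tilde a_p$.

Fix unit vectors $y$ and $\ell$ and a real number $\lambda$. The equations

$$\ell^T\sum_py_p\tilde A_p=\lambda\ell^T,\qquad \ell^T\tilde a_p=0\quad(1\le p\le P)$$

impose $R+P$ independent affine conditions on the tuple. The triple $(y,\ell,\lambda)$ ranges over a manifold of dimension $(P-1)+(R-1)+1=R+P-1$. The tuples that violate $(\ast)$ therefore form a set of measure zero.

Choose a tuple satisfying $(\ast)$ close to $(A_p,a_p)$. Keeping the original functions $f_p$ and $g_p$, define on $\mathcal S$

$$\tilde S(\kappa)=-\mathrm{Id}+\sum_pg_p\tilde A_p+\sum_p\tilde a_p\nabla f_p^T+\sum_p(A_p\kappa+b_p)\nabla g_p^T.$$

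Let $c_1(\kappa),\dots,c_{2P}(\kappa)$ denote the vectors $\tilde a_p$ and $A_p\kappa+b_p$. A real left eigenvector of $\tilde S(\kappa)$ orthogonal to all the $c_i(\kappa)$ would be a left eigenvector of $\sum_pg_p\tilde A_p$. Since $g\neq0$, this is excluded by $(\ast)$.

By (2), $\tilde S$ is uniformly close to $S$ on $\mathcal S$, so it retains the spectral gap. Let $\mathcal E$ be the real bundle of rank $d$ formed by the generalized eigenspaces of $\tilde S^T$ for the inner eigenvalues. It is dual, and hence isomorphic, to the corresponding bundle for $\tilde S$. By continuity of spectral projections, the latter is isomorphic to the corresponding bundle for $S$, and by transversality to $T\mathcal S$. It remains to show that $s_j(\mathcal E)=0$ for $j\ge2P$.

### D.2 A nowhere-vanishing section

Let $\pi:\mathbb P(\mathcal E)\to\mathcal S$ be the projective bundle of $\mathcal E$. Let $\mathcal L$ be its tautological line bundle, and put

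$$t=w_1(\mathcal L),\qquad \mathcal T=\mathrm{Hom}(\mathcal L,\pi^*\mathcal E/\mathcal L).$$

For $\ell$ in a fiber of $\mathcal L$, the formula

$$\ell\longmapsto\big(\tilde S^T\ell\bmod\mathcal L,\ \ \ell^Tc_1,\dots,\ell^Tc_{2P}\big)$$

defines a continuous section of $\mathcal T\oplus(\mathcal L^*)^{\oplus2P}$. By D.1, this section vanishes nowhere. The top Stiefel–Whitney class of the bundle is therefore zero, which gives

$$w_{d-1}(\mathcal T)\,t^j=0\qquad\text{for all }j\ge2P.\tag{12}$$

By the splitting principle, we may assume that $\mathcal E$ is a sum of line bundles with classes $t_1,\dots,t_d$. The mod $2$ cohomology of $\mathbb P(\mathcal E)$ is free over that of the base, with basis $1,t,\dots,t^{d-1}$ and relation $\prod_i(t+t_i)=0$.

The sum of $\mathcal T$ and a trivial line bundle is $\mathcal L^*\otimes\pi^*\mathcal E$, so

$$w_{d-1}(\mathcal T)=\sum_i\prod_{l\neq i}(t+t_l).$$

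By the relation, multiplying the $i$-th product by $t$ has the same effect as multiplying it by $t_i$. Thus

$$w_{d-1}(\mathcal T)\,t^j=\sum_it_i^{\,j}\prod_{l\ne i}(t+t_l).$$

The coefficient of $t^{d-1}$ on the right is $\sum_it_i^{\,j}=s_j(\mathcal E)$. By (12), it vanishes for all $j\ge2P$. This proves Theorem 3. ∎
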